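\documentclass[reqno,centertags,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mM}{\mathcal M}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title[Finiteness of transport derivatives]{On the Finiteness of Transport Derivatives between Feller Processes}
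\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The transport derivative of two Feller processes is the initial growth rate of the optimal transport cost between their laws. Kang and Lim \cite{KL} formulated the optimal Markovian coupling problem through such derivatives for arbitrary Feller generators, and solved it for L\'evy generators. We ask for which processes the derivative is finite. On $\R^d$ with $d\ge2$, the answer is the same for all bounded, symmetric, translation-invariant costs that are continuous, nondegenerate and $C^2$ off the diagonal. The derivative is locally bounded above off the diagonal if and only if both processes are It\^o processes with locally bounded characteristics. Necessity also holds for unbounded costs, and nothing is assumed about the domains of the generators. On the line, the statement holds exactly when no nonzero L\'evy generator makes the cost superharmonic off the origin. It follows that a $2$-optimal Markovian coupling can exist only between It\^o processes. We also show that for $d\ge 2$ a Feller semigroup with coarse Ricci curvature bounded below has a pointwise L\'evy--Khintchine generator outside countably many Lipschitz hypersurfaces.
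\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\emph{Coupling} compares two Markov processes by running them on one probability space and following a cost $c(X_t,Y_t)$. Because of the Markov property, estimates for all times can often be derived from the growth rate of the expected cost at time zero. This led Chen \cite{Chen}, following work with Li \cite{ChenLi}, to call a Markovian coupling \emph{optimal} if it minimizes that rate. One may also optimize the coupling separately at each time and differentiate afterwards. The result is the \emph{transport derivative} of \cite{ACJ,LT,KL}. When the cost is a metric and the two processes have the same generator, it is the negative of the coarse Ricci curvature of Ollivier \cite{Oll} and Veysseire \cite{Vey}, multiplied by the distance.

These notions involve only transition probabilities and a cost, so they make sense for every Feller process. Kang and Lim \cite{KL} set up the theory in that generality. They computed the derivatives for two L\'evy processes under the quadratic cost, and left open two further levels: L\'evy-type generators, and arbitrary Feller generators. The second class is much the larger. It contains skew Brownian motion, singular time changes, and the image of Brownian motion under any homeomorphism.

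The question of this paper is how much of that larger class the theory reaches. For which pairs of Feller processes is the transport derivative finite? One might expect many irregular examples, because a good coupling can cancel the irregularity of one process against that of the other. On the line this does happen. Diffusions in natural scale with very singular speed measures are nonexpansive for the cost $|x-y|$; see Bass \cite{Bass}.

We prove that in dimension two and higher such cancellation is impossible. A local upper bound on the transport derivative forces each process to be a semimartingale with absolutely continuous, locally bounded characteristics. The shape of the cost plays no role. The result covers $|x-y|^p$ for every $p>0$, as well as the concave costs used with reflection couplings \cite{Chen,Eb}. For bounded costs the converse holds, which gives a characterization of It\^o processes by optimal transport. The dimension enters through the fact that a single point is negligible for L\'evy processes in $\R^d$, $d\ge2$. On the line we determine exactly which costs admit exceptions.

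There are two by-products. The first is a necessary condition for the solvability of the optimal Markovian coupling problem of \cite{KL}. The second is a structure theorem for Bass's \emph{Lipschitz semigroups} in dimension $d\ge2$: they can be differentiated at time zero on all smooth functions, outside an exceptional set of dimension at most $d-1$.

The next section formulates the problem and states the results, Theorems \ref{main1}, \ref{main2}, \ref{main3}, \ref{main4} and Corollary \ref{cor}. It closes with the plan of the paper.

\subsection*{List of symbols and notations}\

{\footnotesize
\begin{tabular}{lll}
$\mA,\mB$; $P_t,Q_t$; $X,Y$ &:& Feller generators, their semigroups and their processes\\
$\mA_{t,x}$, $\alpha_\mA$ &:& Frozen difference quotient and activity of $\mA$\\
$B_r(x)$, $B_r$ &:& Open balls centered at $x$ and at $0$\\
$c(x,y)=q(x-y)$, $\mC_c$ &:& Cost function and optimal transport cost\\
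$D_1(\mA)$, $E$ &:& $D(\mA)+\R$, and the compactification $\R^d\cup\{\infty\}$\\
$L$, $\ell=(L,k)$ &:& L\'evy generator and killed L\'evy generator\\
$\tau$, $\lambda$ &:& Truncation function, and $\lambda(h)=1\wedge|h|^2$\\
$U$, $\Omega$ &:& $\{0<|z|<r_0\}$ and $\{(x,y):x-y\in U\}$\\
$\om_c^\pm,\om_c^*,\theta_c$ &:& Pointwise, dual and Markovian transport derivatives
\end{tabular}}

\section{Framework, Research Problem, and Main Results}

\subsection{Feller and L\'evy generators}
Let $\mG(\R^d)$ be the set of generators of strongly continuous semigroups on $C_0(\R^d)$ that are given by probability kernels. For $\mA,\mB\in\mG(\R^d)$ we write $P_t=e^{t\mA}$ and $Q_t=e^{t\mB}$. The associated processes $X,Y$ are taken c\`adl\`ag; they are strong Markov and quasi-left-continuous. We set $\sigma_R=\inf\{t:|X_t|\ge R\}$ and $E=\R^d\cup\{\infty\}$. The space $D_1(\mA)=D(\mA)+\R$, on which $\mA1=0$, is dense in $C(E)$. It is not assumed to contain any nonconstant smooth function.

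Fix $\tau\in C_c^\infty(\R^d;\R^d)$ with $\tau(h)=h$ for $|h|\le1$, and let $\lambda(h)=1\wedge|h|^2$. The \emph{L\'evy generator} with triplet $(b,a,\mu)$ is
\[
Lf(z)=b\cdot\nabla f(z)+\tfrac12\tr(aD^2f(z))+\int[f(z+h)-f(z)-\tau(h)\cdot\nabla f(z)]\,\mu(dh).
\]
No moments are required of the L\'evy measure $\mu$. We put
\[
N(L)=\tr a+\int\lambda\,d\mu,\qquad \|L\|=|b|+N(L).
\]
The value $Lf(z)\in(-\infty,\infty]$ is defined whenever $f$ is continuous, bounded below, and $C^2$ near $z$. If $f\le g$ and $f(z)=g(z)$, then $Lf(z)\le Lg(z)$.

To obtain compactness we allow jumps to infinity. A \emph{killed L\'evy generator} is a pair $\ell=(L,k)$ with $k\ge0$. It acts by $\ell f(z)=Lf(z)+k(f(\infty)-f(z))$, and $\|\ell\|=\|L\|+k$. Convergence of such pairs means convergence of $b$, of $a+\int\tau\tau^\top d\mu$, and of $\mu+k\delta_\infty$ vaguely on $E\setminus\{0\}$. This is the usual convergence of triplets \cite[Section 8]{Sato} with the point $\infty$ added. The topology is separable and metrizable, and $\|\cdot\|$ is continuous with compact sublevel sets. Moreover,
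\begin{equation}\label{conv}
\ell_nf_n(z_n)\to\ell f(z)
\end{equation}
if $\ell_n\to\ell$, $z_n\to z$, and $f_n\to f$ both in $C(E)$ and in $C^2$ near $z$. Indeed, after $\frac12\tau^\top D^2f_n(z_n)\tau$ is subtracted, the jump integrand is $o(|h|^2)$ uniformly in $n$.

\subsection{Activity and It\^o processes}
For $t>0$ and $x\in\R^d$, let $\mA_{t,x}$ be the compound Poisson generator
\[
\mA_{t,x}f(z)=t^{-1}\,\EE^x[f(z+X_t-x)-f(z)].
\]
It acts on all bounded Borel functions, and $\mA_{t,x}f(x)=(P_tf(x)-f(x))/t$.

\begin{definition}
The \emph{activity} of $\mA$ at $x$ is
\[
\alpha_\mA(x)=\limsup_{t\searrow0}\|\mA_{t,x}\|=\limsup_{t\searrow0}\frac{|\EE^x\tau(X_t-x)|+\EE^x\lambda(X_t-x)}{t}.
\]
\end{definition}

By Taylor's formula, $\alpha_\mA(x)<\infty$ if and only if $P_tf(x)-f(x)=O(t)$ for every $f\in C_c^\infty(\R^d)$.

\begin{definition}\label{def:ito}
A Feller process $X$ is an \emph{It\^o process} if there are constants $M_R$, $R>0$, such that the following holds under every $\PP^x$. The process $X$ is a semimartingale, its characteristics are absolutely continuous in time, and the L\'evy generators $L_s$ formed from their densities satisfy $\|L_s\|\le M_R$ for a.e.\ $s<\sigma_R$, almost surely.
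\end{definition}

Thus local boundedness of the characteristics is part of the term throughout. For such a process, $f(X_t)-\int_0^tL_sf(X_s)\,ds$ is a local martingale for each $f\in C_b^2(\R^d)$. We refer to \cite{CJPS} for the representation of $L_s$ as a function of $X_s$, which we do not need.

\subsection{Costs and transport derivatives}

\begin{definition}
A cost $c(x,y)=q(x-y)$ is \emph{admissible}, with range $r_0\in(0,\infty]$, if
\begin{itemize}
\item $q$ is continuous and even, $q(0)=0$, and $q(z)>0$ for $z\ne0$;
\item $q(z)\to\sup q\in(0,\infty]$ as $|z|\to\infty$;
\item $q$ is $C^2$ on $U=\{0<|z|<r_0\}$.
\end{itemize}
We write $\Omega=\{(x,y):x-y\in U\}$. The cost is \emph{L\'evy-superharmonic} if $Lq\le0$ on $U$ for some L\'evy generator $L\ne0$.
\end{definition}

The functions $|z|^p$ with $p>0$, and $1\wedge|z|$ with $r_0=1$, are admissible. So is any norm that is $C^2$ off the origin.

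Let $\mC_c(\nu,\nu')$ be the minimum of $\int c\,d\pi$ over the couplings $\pi$ of $\nu$ and $\nu'$, and put
\[
\Delta_t^c(x,y)=\frac{\mC_c(\delta_xP_t,\delta_yQ_t)-c(x,y)}{t}.
\]
Following \cite[Sections 2.3 and 2.4]{KL}, the \emph{pointwise transport derivatives} $\om_c^+$ and $\om_c^-$ are the upper and lower limits of $\Delta^c_t$ as $t\searrow0$. The \emph{dual} and \emph{Markovian} derivatives are
\begin{align*}
\om_c^*(x,y)&=\sup\{\mA\varphi(x)+\mB\psi(y):\ \varphi\oplus\psi-c\text{ has a global maximum at }(x,y)\},\\
\theta_c(x,y)&=\inf_{\mJ}\ \liminf_{t\searrow0}\ t^{-1}(e^{t\mJ}c-c)(x,y).
\end{align*}
Here $\varphi\in D_1(\mA)$, $\psi\in D_1(\mB)$, and $\mJ$ runs over the Feller coupling generators of $\mA$ and $\mB$. Larger domains are allowed in \cite{KL}, which can only increase $\om_c^*$. Directly from the definitions,
\begin{equation}\label{chain}
\om_c^*\le\om_c^-\le\min\{\om_c^+,\theta_c\}.
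\end{equation}

\begin{problem}[Finiteness problem]\label{prob}
Given an admissible cost, for which $\mA,\mB\in\mG(\R^d)$ is the transport derivative finite, or locally bounded above?
\end{problem}

\subsection{Existing results}
Known calculations start from generators of a prescribed form: diffusions in \cite{ChenLi,Chen}, jump processes in \cite{Zhang,ACJ}, and L\'evy processes in \cite{KL}. Lim and Ooi \cite{LO} have since treated L\'evy processes in the larger class of immersion couplings. For operators that are given in L\'evy--Khintchine form, coupling conditions on the triplets yield existence of semigroups \cite{Kol} and comparison principles \cite{GMS,DFKN}. In the abstract setting, \cite{Vey,LT} pass from bounds on the derivative to estimates at positive times. These works do not derive the form of the generator from the transport bound.

The classical route to that form is Courr\`ege's theorem \cite{Cou}, and the semimartingale property is obtained in \cite{CJPS,Sch}. Both begin by assuming that smooth functions lie in the domain of the generator or of an extension of it. This assumption is known to be automatic for convolution semigroups \cite{Hunt} and for affine processes \cite{KST}. K\=omura's theorem \cite{Kom} is a deterministic relative, for contraction semigroups.

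The closest work is that of Bass \cite{Bass}. He studied semigroups satisfying
\begin{equation}\label{lip}
\Lip(P_tf)\le e^{Kt}\Lip(f)\qquad\text{for all $t\ge0$ and all bounded Lipschitz }f,
\end{equation}
and showed that this class contains the one-dimensional diffusions in natural scale, under mild conditions on the speed measure. To our knowledge, it has not been observed that the situation changes in higher dimensions.

\subsection{Solution of the finiteness problem}

\begin{theorem}[Dimension at least two]\label{main1}
Let $d\ge2$, let $c$ be any admissible cost, and let $\mA,\mB\in\mG(\R^d)$.

(i) If $\om_c^+<\infty$ at every point of $\Omega$, then $\alpha_\mA$ and $\alpha_\mB$ are finite at every point of $\R^d$.

(ii) If $\om_c^+$ is locally bounded above on $\Omega$, then $X$ and $Y$ are It\^o processes.

(iii) If $c$ is bounded, the converses of (i) and (ii) hold.
\end{theorem}

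The bound in (ii) may deteriorate arbitrarily fast near the diagonal. Taking $\mA=\mB$ and $c=1\wedge|x-y|$, we see that a Feller process in $\R^d$, $d\ge2$, is an It\^o process exactly when its coarse Ricci curvature $-\om^+_c/c$ is locally bounded below on $\{0<|x-y|<1\}$.

\begin{theorem}[Dichotomy on the line]\label{main2}
Let $d=1$ and let $c$ be admissible with $r_0=\infty$.

(i) If $c$ is not L\'evy-superharmonic, all assertions of Theorem \ref{main1} hold. This is the case if $q(z)=o(|z|)$ as $z\to0$.

(ii) If $c$ is L\'evy-superharmonic, there is $\mA\in\mG(\R)$ with $\alpha_\mA(0)=\infty$ and
\begin{equation}\label{nonexp}
\mC_c(\delta_xP_t,\delta_yP_t)\le c(x,y)\qquad\text{for all }t,x,y.
\end{equation}
Hence both (i) and (ii) of Theorem \ref{main1} fail.

(iii) If $q$ is concave on $(0,\infty)$, then \eqref{nonexp} holds for a Feller diffusion whose quadratic variation is nonzero and singular with respect to time.
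\end{theorem}

Part (iii) is essentially Bass's example, included for comparison. For $c=|x-y|^p$, the conclusions (i) and (ii) of Theorem \ref{main1} therefore hold unless $d=1$ and $p\le1$.

If the bound extends across the diagonal, it suffices to impose it on the smallest of the four derivatives.

\begin{theorem}[Dual and Markovian derivatives]\label{main3}
Let $c$ be admissible. If $d=1$, assume also that $q(z)=o(|z|)$ as $z\to0$. If one of $\om_c^*,\om_c^-,\om_c^+,\theta_c$ is locally bounded above on $\{|x-y|<r_0\}$, then $X$ and $Y$ are It\^o processes. Conversely, if $q$ is bounded and $C^2$ on $\R^d$, all four are locally bounded above on $\R^{2d}$ for any two It\^o processes.
\end{theorem}

In \cite[Section 2.4]{KL}, a $c$-optimal coupling generator $\mJ_*$ is required to have $c$ in its extended domain and to satisfy $\mJ_*c=\theta_c$. This makes $\theta_c$ continuous, and we obtain the following.

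\begin{corollary}\label{cor}
Let $c$ be as in Theorem \ref{main3}, for instance $c=\frac12|x-y|^2$ in any dimension. If $\mA,\mB\in\mG(\R^d)$ have a $c$-optimal Markovian coupling in the sense of \cite{KL}, then both generate It\^o processes.
\end{corollary}

For example, skew Brownian motion has no $2$-optimal Markovian coupling with any Feller process, itself included.

\subsection{Lipschitz semigroups}
By Kantorovich--Rubinstein duality, \eqref{lip} says that $\mC_c(\delta_xP_t,\delta_yP_t)\le e^{Kt}|x-y|$ for $c=|x-y|$. In this case the generator can be recovered pointwise.

\begin{theorem}[Structure of Lipschitz semigroups]\label{main4}
Let $d\ge2$ and let $\mA\in\mG(\R^d)$ satisfy \eqref{lip} for the Euclidean norm. Then $X$ is an It\^o process. Moreover, there are a set $\Sigma$, covered by countably many Lipschitz hypersurfaces, and a continuous family of L\'evy generators $\{L_x\}_{x\in\R^d\setminus\Sigma}$ such that
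\[
\lim_{t\searrow0}\frac{P_tf(x)-f(x)}t=L_xf(x)\qquad\text{for all }x\notin\Sigma,\ f\in C_b^2(\R^d).
\]
\end{theorem}

\begin{remark}[Sharpness]
(a) The gradient flow of $|x_1|$ satisfies \eqref{lip} with $K=0$, and its drift is discontinuous on a hyperplane. So $\Sigma$ cannot be made smaller in dimension.

(b) Smoothness of the cost cannot be replaced by convexity. The product of $d$ copies of the diffusion in Theorem \ref{main2}(iii) is nonexpansive for the $\ell^1$-norm, and it is not an It\^o process. Continuity at the diagonal is also needed, since every semigroup is nonexpansive for $c=\mathbf 1_{\{x\ne y\}}$.

(c) The factor $e^{Kt}$ in \eqref{lip} cannot be replaced by a constant $C>1$. Apply a piecewise linear map with slopes $1$ and $C$ to the first coordinate of Brownian motion. The resulting semigroup multiplies Lipschitz constants by at most $C$, and its drift is a local time.
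\end{remark}

\subsection{Discussion, methods of proof, and organization}
The proof of Theorem \ref{main1} has three steps. First, for $d\ge2$ a point is a removable singularity of the inequality $Lq\le0$, so no admissible cost is L\'evy-superharmonic. This is an analytic counterpart of the essential polarity of points \cite{Kes}. By compactness, finitely many translates of $q$ then control the size of every L\'evy generator.

Second, we would like to test $\mA$ against those translates, but nothing is known about its action on smooth functions. We replace them by $c$-transforms of functions in $D_1(\mB)$ that have a narrow well. Passing semigroup estimates through such transforms is an idea of Kuwada \cite{Kuw}. The transforms differ from the translates of $q$ by small semiconcave errors. At a minimum point of the sum of the errors, all of them are controlled to second order from both sides. This device comes from viscosity theory \cite{CIL}. It produces a dense set of points of finite activity.

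Third, finite activity of one process at finitely many such points passes to the other process on a whole ball.

\subsubsection*{Future directions}
We leave two questions open. Which norms, besides those that are $C^2$ off the origin, force Lipschitz semigroups to be It\^o? For $d\ge2$, which families of L\'evy triplets arise in Theorem \ref{main4}?

\subsubsection*{Organization}
Section \ref{S3} treats the cost and Section \ref{S4} bounds the activity. Theorems \ref{main1}, \ref{main2}(i) and \ref{main3} are proved in Section \ref{S5}. Section \ref{S6} constructs the examples on the line, and Section \ref{S7} proves Theorem \ref{main4}. A maximum principle is deferred to the appendix.

\section{L\'evy-Superharmonic Costs}\label{S3}

\subsection{Removability of the origin}

\begin{proposition}\label{remov}
An admissible cost is not L\'evy-superharmonic if $d\ge2$, or if $d=1$ and $q(z)=o(|z|)$ as $z\to0$.
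\end{proposition}

\begin{proof}
Suppose $Lq\le0$ on $U$. Replacing $q$ by $q\wedge1$ and decreasing $r_0$, we may assume that $q$ is bounded and $r_0<\infty$. Put $\bar q(r)=\sup_{B_r}q$. In both cases of the proposition,
\begin{equation}\label{small}
r^{d-2}\,\bar q(r)\to0\qquad(r\searrow0).
\end{equation}
Let $\xi$ be the L\'evy process with generator $L$, started at $0$, and let $L^*$ be the generator of $-\xi$. For nonnegative $\psi\in C_c^\infty(U)$ we have $\int qL^*\psi=\int\psi Lq\le0$. To justify the equality, split $q$ into a $C_c^2$ function and a bounded function vanishing near the support of $\psi$.

We claim that $\int qL^*\varphi\le0$ for every nonnegative $\varphi\in C_c^\infty(B_{r_0})$. Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. For $\ep<1$ let $\zeta_\ep=\varphi\,\chi(\cdot/\ep)$. The previous paragraph applies to $\psi=\varphi-\zeta_\ep$, so it suffices to show that $\int qL^*\zeta_\ep\to0$.

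The function $\zeta_\ep$ is supported in $B_\ep$, and its derivatives of order $j\le2$ are $O(\ep^{-j})$. Hence the drift, the diffusion and the jumps with $|h|\le\ep$ contribute $O(\ep^{d-2}\bar q(2\ep))$. For $|h|>\ep$ the jump integrand is $\zeta_\ep(z-h)-\zeta_\ep(z)+\tau(h)\cdot\nabla\zeta_\ep(z)$. Its last two terms contribute, in absolute value, at most
\[
C\ep^d\,\bar q(\ep)\int_{|h|>\ep}\big(1+\ep^{-1}|\tau(h)|\big)\mu(dh)\le C'\ep^{d-2}\bar q(\ep).
\]
Its first term contributes at most $C\int_{|h|>\ep}\ep^d\,\bar q(2|h|)\,\mu(dh)$. By \eqref{small}, the last integrand is bounded by a multiple of $\lambda(h)$, so this integral tends to $0$ by dominated convergence. The claim follows.

Let $q_n$ be mollifications of $q$. By the claim, $Lq_n\le0$ on $B_{r_0/2}$ for large $n$. If $\sigma$ is the exit time of $\xi$ from that ball, Dynkin's formula gives $\EE q_n(\xi_{t\wedge\sigma})\le q_n(0)$. In the limit, $\EE q(\xi_{t\wedge\sigma})=0$ for every $t$. Since $q>0$ off the origin, $\xi$ vanishes identically, and $L=0$.
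\end{proof}

\subsection{Coercivity}

\begin{proposition}\label{coer}
Let $c$ be admissible and not L\'evy-superharmonic. There are $T,\kappa,\rho>0$ and points $z_1,\dots,z_I$ such that $Z=\bigcup_i\overline{B_\rho(z_i)}$ lies in $U\cap\{q<T\}$, and
\begin{equation}\label{coercive}
\max_{1\le i\le I}L(q\wedge T)(z_i')\ge\kappa\|L\|
\end{equation}
for every L\'evy generator $L$ and all $z_i'\in\overline{B_\rho(z_i)}$. The statement remains true if $T$ is increased.
\end{proposition}

\begin{proof}
Let $\{z_i\}_{i\ge1}$ be dense in $U$, and suppose the assertion is false. Set $T_n=n+\max_{i\le n}q(z_i)$. For each $n$ there are then $L_n$ with $\|L_n\|=1$, and points $z_{i,n}$ within $1/n$ of $z_i$, such that
\[
L_n(q\wedge T_n)(z_{i,n})\le1/n\qquad(i\le n).
\]
Along a subsequence, $L_n$ converges to a killed generator $(L,k)$ with $\|L\|+k=1$. Fix $i$ and $T>q(z_i)$. For large $n$ the last inequality also holds with $T$ in place of $T_n$, so \eqref{conv} gives
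\begin{equation}\label{limcoer}
L(q\wedge T)(z_i)+k\big(T\wedge\sup q-q(z_i)\big)\le0.
\end{equation}
The second term is nonnegative. By continuity, $L(q\wedge T)\le0$ on $U\cap\{q<T\}$, and letting $T\to\infty$ gives $Lq\le0$ on $U$. Thus $L=0$ and $k=1$. Now \eqref{limcoer} forces $q=\sup q$ on $U$, which contradicts the continuity of $q$ at $0$. The final assertion holds because the left side of \eqref{coercive} increases with $T$.
\end{proof}

\section{From the Transport Derivative to the Activity}\label{S4}

In this section $\mA,\mB\in\mG(\R^d)$ are arbitrary, and $T,\kappa,\rho,z_i,Z$ satisfy the conclusion of Proposition \ref{coer}. We write $\hat q=q\wedge T$ and $\hat c(x,y)=\hat q(x-y)$. The function $\hat q$ is bounded, uniformly continuous, and $C^2$ near $Z$.

\subsection{A dense set of test points}

\begin{lemma}\label{touch}
Let $x_0\in\R^d$ and $0<r<\min\{1,\rho/3\}$. There are $x\in B_r(x_0)$ and $u_1,\dots,u_I\in D_1(\mB)$, with $\min u_i=0$ and $u_i(\infty)>T$, such that the functions
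\[
w_i(x')=\min_{y\in\R^d}\,[u_i(y)+\hat c(x',y)]
\]
satisfy
\begin{equation}\label{touchineq}
\frac\kappa2\|\mA_{t,x}\|\le\max_i\frac{P_tw_i(x)-w_i(x)}t\qquad\text{for all }t>0.
\end{equation}
The minimum defining $w_i(x)$ is attained at a point $y_i^*$ with $x-y_i^*\in Z$.
\end{lemma}

\begin{proof}
Put $y_i=x_0-z_i$ and let $0<\delta<r$. Since $D_1(\mB)$ is dense in $C(E)$, we can choose $u_i\in D_1(\mB)$ with
\[
\min u_i=0,\qquad u_i(y_i)\le\delta,\qquad u_i\ge T+1\ \text{ outside }B_\delta(y_i).
\]
For every $x'$, the minimum defining $w_i(x')$ is then attained in $B_\delta(y_i)$. The error $e_i=w_i-\hat q(\cdot-y_i)$ is therefore
\begin{equation}\label{error}
e_i(x')=\min_{|y-y_i|\le\delta}\big[u_i(y)+\hat q(x'-y)-\hat q(x'-y_i)\big].
\end{equation}
By the uniform continuity of $\hat q$ on $\R^d$, and of its first two derivatives on $Z$, there is $\eta=\eta(\delta)>0$, tending to $0$ with $\delta$, with the following two properties. First, $|e_i|\le\eta$ on $\R^d$. Second, each bracket in \eqref{error} has gradient and Hessian in $x'$ of norm at most $\eta$ on $\overline{B_{2r}(x_0)}$.

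Let $x$ minimize $\sum_ie_i+\sqrt\eta\,|\cdot-x_0|^2$ over $\overline{B_{2r}(x_0)}$. Comparison with $x_0$ gives $|x-x_0|^2\le2I\sqrt\eta$. We take $\delta$ so small that $\eta\le1$ and $x\in B_r(x_0)$. Let $y_i^*$ attain the minimum in \eqref{error} at $x$, and let $p_i$ be the gradient at $x$ of the corresponding bracket. Then $x-y_i^*\in Z$ and $|p_i|\le\eta$. For $|h|\le r$ we have
\begin{align}
e_i(x+h)-e_i(x)&\le p_i\cdot h+\eta|h|^2,\label{up}\\
\sum_i\,[e_i(x+h)-e_i(x)]&\ge-2\sqrt\eta\,(x-x_0)\cdot h-\sqrt\eta\,|h|^2.\label{down}
\end{align}
Comparing first-order terms shows that $\sum_ip_i=-2\sqrt\eta\,(x-x_0)$. Subtract from \eqref{down} the inequalities \eqref{up} for all indices but one. This gives
\[
e_i(x+h)-e_i(x)\ge p_i\cdot h-(\sqrt\eta+I\eta)|h|^2\qquad(|h|\le r).
\]
For $|h|>r$ we use $|e_i|\le\eta$ and $\lambda(h)\ge r^2$. Altogether,
\[
e_i(x+h)-e_i(x)\ge p_i\cdot\tau(h)-C\sqrt\eta\,\lambda(h)\qquad(h\in\R^d),
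\]
where $C\ge1$ depends only on $I$, $r$ and $\tau$.

Put $h=X_t-x$ and take expectations. We get $\mA_{t,x}e_i(x)\ge-C\sqrt\eta\,\|\mA_{t,x}\|$. Since $|x-y_i-z_i|<\rho$, inequality \eqref{coercive} yields
\[
\max_i\mA_{t,x}w_i(x)\ge(\kappa-C\sqrt\eta)\,\|\mA_{t,x}\|.
\]
It remains to choose $\delta$ with $C\sqrt\eta\le\kappa/2$. The point $x$ does not depend on $t$.
\end{proof}

\subsection{Transfer of activity}

\begin{lemma}\label{transfer}
There is a constant $C$ such that, whenever $x-y_i\in\overline{B_\rho(z_i)}$ for all $i$,
\[
\frac\kappa2\|\mA_{t,x}\|\le\max_i\big[\Delta_t^{\hat c}(x,y_i)+C\|\mB_{t,y_i}\|\big]\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
We first find $C$ such that, for all $z\in Z$ and $h,h'\in\R^d$,
\begin{equation}\label{split}
\hat q(z+h)\le\hat q(z+h-h')+\nabla\hat q(z)\cdot\tau(h')+\tfrac\kappa2\lambda(h)+C\lambda(h').
\end{equation}
Choose $r\le1$ so that $\hat q$ is $C^2$, with Hessian bounded by some $M$, within distance $2r$ of $Z$. Then choose $\delta\le r$ so that
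\[
\|\hat q-\hat q(\cdot-h')\|_\infty+\delta\max_Z|\nabla\hat q|\le\kappa r^2/2\qquad(|h'|\le\delta).
\]
If $|h'|>\delta$, then \eqref{split} holds for large $C$, because $\hat q$ and $\tau$ are bounded. If $|h'|\le\delta$ and $|h|>r$, it holds by the choice of $\delta$. In the remaining case,
\[
\hat q(z+h)-\hat q(z+h-h')-\nabla\hat q(z)\cdot h'\le M(|h|+|h'|)|h'|\le\tfrac\kappa2|h|^2+C|h'|^2.
\]

Now take $z=x-y_i$, $h=X_t-x$ and $h'=Y_t-y_i$. Integrate \eqref{split} against a $\hat c$-optimal coupling of $\delta_xP_t$ and $\delta_{y_i}Q_t$. After increasing $C$, we obtain
\[
\mA_{t,x}\hat q(x-y_i)\le\Delta_t^{\hat c}(x,y_i)+\tfrac\kappa2\|\mA_{t,x}\|+C\|\mB_{t,y_i}\|.
\]
Take the maximum over $i$ and use \eqref{coercive}. Since $\|\mA_{t,x}\|$ is finite, it can be absorbed on the left.
\end{proof}

\section{The It\^o Property}\label{S5}

\subsection{Locally bounded activity}
The next proposition is a variant of the criteria in \cite{CJPS,Sch} in which the difference quotients need not converge.

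\begin{proposition}\label{ito}
For $\mA\in\mG(\R^d)$ the following are equivalent:

(i) $\alpha_\mA$ is locally bounded;

(ii) $X$ is an It\^o process;

(iii) $x\mapsto\sup_{t>0}\|\mA_{t,x}\|$ is locally bounded.
\end{proposition}

\begin{proof}
(i) $\to$ (ii). Fix $R>0$ and $f\in C_c^\infty(\R^d)$. Choose $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $B_R$ and on the support of $f$. The function $g=f-\|f\|_\infty\chi$ is smooth, nonpositive and compactly supported. By (i) and Taylor's formula, $\limsup_{t\searrow0}(P_tg-g)/t$ is bounded on its support by some $M\ge0$. Lemma \ref{mp}(ii) gives $P_tg\le g+Mt$, so $g(X_t)-Mt$ is a supermartingale.

The process $\chi(X_{t\wedge\sigma_R})$ is nonincreasing. Hence $f(X_{t\wedge\sigma_R})-Mt$ is a supermartingale as well. The same argument applies to $-f$. By uniqueness of the Doob--Meyer decomposition, $f(X_{t\wedge\sigma_R})$ is a special semimartingale whose predictable part is Lipschitz in $t$. The Lipschitz constant depends on $f$ and $R$, but not on the starting point. Taking $f$ equal to a coordinate function on $B_R$, and letting $R\to\infty$, we see that $X$ is a semimartingale.

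By \cite[II.2.9 and II.2.42]{JS}, its characteristics have densities with respect to a predictable increasing process $G$. If $L_s$ denotes the L\'evy generator formed from these densities, the predictable part of $f(X)$ is $\int_0^tL_sf(X_{s-})\,dG_s$.

Take a new cutoff $\chi$, equal to $1$ on $B_{R+1}$, and set
\[
f_0=\chi,\qquad f_j(x)=x_j\chi(x)\quad(1\le j\le d),\qquad f_{d+1}(x)=|x|^2\chi(x).
\]
For $|x|\le R$, the function $g_x=|\cdot-x|^2\chi+1-\chi$ is a linear combination of $1$ and the $f_j$, with bounded coefficients. It dominates $\lambda(\cdot-x)$ and vanishes at $x$. For any L\'evy generator $L$ we therefore have $N(L)\le Lg_x(x)$. Also $|b_j|\le|Lf_j(x)|+CN(L)$. Consequently
\[
\|L\|\le C_R\sum_{j=0}^{d+1}|Lf_j(x)|\qquad(|x|\le R).
\]
Together with the Lipschitz bounds for the $f_j$, this gives $\|L_s\|\,dG_s\le M_R\,ds$ on $(0,\sigma_R]$. That is (ii).

(ii) $\to$ (iii). Let $|x|\le R$ and $\sigma=\sigma_{R+1}$. For $f\in C_b^2(\R^d)$ we have $|\EE^xf(X_{t\wedge\sigma})-f(x)|\le Ct\|f\|_{C^2}$. Apply this to a nonnegative $f$ that vanishes on $B_R$ and equals $1$ outside $B_{R+1}$. We get $\PP^x(\sigma\le t)\le Ct$. Hence $|P_tf(x)-f(x)|\le C't\|f\|_{C^2}$ for all $f\in C_b^2(\R^d)$. Taking for $f$ the components of $\tau(\cdot-x)$ and the function $g_x$ proves (iii).

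The implication (iii) $\to$ (i) is immediate.
\end{proof}

\subsection{Proofs of Theorems \ref{main1} and \ref{main2}(i)}
By Proposition \ref{remov}, it suffices to treat a cost that is not L\'evy-superharmonic. We use the data of Proposition \ref{coer}. Since $\hat c\le c$, with equality when $x-y\in Z$, we have $\Delta_t^{\hat c}(x,y)\le\Delta_t^c(x,y)$ for such pairs.

Assume that $\om_c^+<\infty$ on $\Omega$. In the notation of Lemma \ref{touch}, $w_i(x')\le u_i(y')+\hat c(x',y')$ for all $(x',y')$, with equality at $(x,y_i^*)$. Integration against an optimal coupling gives
\[
\frac{P_tw_i(x)-w_i(x)}t\le\frac{Q_tu_i(y_i^*)-u_i(y_i^*)}t+\Delta_t^{\hat c}(x,y_i^*).
\]
By \eqref{touchineq},
\[
\tfrac\kappa2\,\alpha_\mA(x)\le\max_i\big[\mB u_i(y_i^*)+\om_c^+(x,y_i^*)\big]<\infty.
\]
So $\alpha_\mA$ is finite on a dense set. The cost is symmetric, so the same is true of $\alpha_\mB$.

Given any $x_0$, choose $y_i$ with $\alpha_\mB(y_i)<\infty$ and $|x_0-y_i-z_i|\le\rho/2$. Lemma \ref{transfer} gives
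\begin{equation}\label{final}
\tfrac\kappa2\,\alpha_\mA(x)\le\max_i\big[\om_{\hat c}^+(x,y_i)+C\alpha_\mB(y_i)\big]\qquad(|x-x_0|\le\rho/2).
\end{equation}
Thus $\alpha_\mA$ is finite everywhere. The pairs $(x,y_i)$ in \eqref{final} range over a compact subset of $\Omega$. So if $\om_c^+$ is locally bounded above on $\Omega$, then $\alpha_\mA$ is locally bounded, and Proposition \ref{ito} applies. Exchanging $\mA$ and $\mB$ completes the proof of (i) and (ii).

For (iii), let $q$ be bounded. For $z$ in a compact subset of $U$, Taylor's formula gives
\[
q(z+h-h')-q(z)\le\nabla q(z)\cdot(\tau(h)-\tau(h'))+C(\lambda(h)+\lambda(h'))
\]
for all $h,h'$. With $z=x-y$, every coupling $\pi$ of $\delta_xP_t$ and $\delta_yQ_t$ therefore satisfies
\begin{equation}\label{easy}
\frac1t\Big(\int c\,d\pi-c(x,y)\Big)\le C'\big(\|\mA_{t,x}\|+\|\mB_{t,y}\|\big).
\end{equation}
Both converses follow from this and Proposition \ref{ito}.\qed

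\subsection{Proof of Theorem \ref{main3}}
If $q$ is bounded and $C^2$ everywhere, then \eqref{easy} holds locally uniformly on $\R^{2d}$. Applied to the independent coupling, it bounds $\om_c^+$ and $\theta_c$. With \eqref{chain}, this proves the converse statement.

For the direct statement, by \eqref{chain} we may assume that $\om_c^*$ is locally bounded above on $\{|x-y|<r_0\}$. Choose $T>0$ so small that $\{q\le2T\}$ is a compact subset of $B_{r_0}$. The cost $\hat q=q\wedge T$ is admissible with a smaller range, on which $q<T$. By Proposition \ref{remov} it is not L\'evy-superharmonic. Apply Proposition \ref{coer} to $\hat q$, with a truncation level above $T$. We obtain \eqref{coercive} for the present $T$, with $Z\subset U\cap\{q<T\}$. So Section \ref{S4} applies.

Let $0<\beta\le2T$, and let $u\in D_1(\mB)$ satisfy $u\ge0$ and $u(\infty)>\beta$. Put $g(x,y)=(c(x,y)+u(y))\wedge\beta$. The set $\{g<\beta\}$ is relatively compact in $\{|x-y|<r_0\}$. If $\varphi\oplus\psi-g$ has a global maximum at a point of that set, then so does $\varphi\oplus(\psi-u)-c$. Hence $\om_g^*\le\om_c^*+\|\mB u\|_\infty$ there. By Lemma \ref{mp}(i), there is $M$ with
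\begin{equation}\label{loc}
\mC_g(\delta_xP_t,\delta_yQ_t)\le g(x,y)+Mt\qquad\text{for all }t,x,y.
\end{equation}

First take $u=u_i$ from Lemma \ref{touch} and $\beta=T$. Since $\min u_i=0$, we have $w_i=\min_yg(\cdot,y)$. Then \eqref{loc} gives $P_tw_i\le w_i+Mt$. By \eqref{touchineq}, $\alpha_\mA$ is finite on a dense set, and by symmetry so is $\alpha_\mB$.

Next fix $y$ with $\alpha_\mB(y)<\infty$. Take $\beta=2T$, and choose $u$ as above with $u<T$ on $B_1(y)$. Then
\[
\hat c(x',y')+u(y')\le g(x',y')+\|u\|_\infty\lambda(y'-y)\qquad\text{for all }x',y'.
\]
Equality holds at $(x,y)$ whenever $c(x,y)\le T$. For all such $x$, \eqref{loc} yields
\[
\om_{\hat c}^+(x,y)\le M+\|\mB u\|_\infty+\|u\|_\infty\alpha_\mB(y).
\]
Using this for each $y=y_i$ in \eqref{final}, we see that $\alpha_\mA$ is locally bounded. By Proposition \ref{ito} and symmetry, $X$ and $Y$ are It\^o processes.\qed

\section{Exceptional Costs on the Line}\label{S6}

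\subsection{Proof of Theorem \ref{main2}(ii)}
Let $L\ne0$ satisfy $Lq\le0$ on $\R\setminus\{0\}$, and let $\xi$ be its L\'evy process. We speed up $\xi$ without bound near the origin.

The process $\xi$ is not a compound Poisson process without drift, since in that case $\liminf_{z\to0}Lq(z)\ge\int q\,d\mu>0$. So either $\xi_s$ has no atoms for $s>0$ \cite[Theorem 27.4]{Sato}, or $\xi$ is a compound Poisson process with a nonzero drift. In both cases it spends zero time at any given point. Put
\[
m(x)=1\wedge|x|,\qquad H_s^x=\int_0^sm(x+\xi_r)\,dr.
\]
Almost surely, $H^x$ has a positive derivative almost everywhere. It is unbounded, because $\PP(|x+\xi_s|\le1)\to0$ as $s\to\infty$. Let $\gamma^x$ be its inverse. The time-changed process $X_t=x+\xi_{\gamma_t^x}$ is Markov. It is a semimartingale whose characteristics have density $L/m(X_t)$.

We check the Feller property. For $t>0$ the time $\gamma_t^x$ is predictable, so almost surely $\xi$ does not jump at it. If $x_n\to x$, then $\gamma_t^{x_n}\to\gamma_t^x$ almost surely. Moreover $\gamma_t^x=t$ once $|x|>1+\sup_{r\le t}|\xi_r|$. Hence $P_t$ preserves $C_0(\R)$. Right continuity of the paths gives $P_tf\to f$ pointwise as $t\searrow0$, and therefore strong continuity.

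Choose $f\in C_c^\infty(\R)$ with $Lf(0)>0$. The function $Lf/m$ is bounded below and tends to $+\infty$ at $0$. By localization and Fatou's lemma,
\[
\frac{P_tf(0)-f(0)}t=\EE^0\,\frac1t\int_0^t\frac{Lf(X_s)}{m(X_s)}\,ds\longrightarrow\infty.
\]
So $\alpha_\mA(0)=\infty$. By Proposition \ref{ito}, $X$ is not an It\^o process in the sense of Definition \ref{def:ito}.

Finally, run independent copies $X,Y$ from $x\ne y$, and put $W=X-Y$. Let $S_n$ be the exit time of $W$ from $O_n=\{1/n<|z|<n\}$. By quasi-left continuity, $S_n$ increases to the meeting time $S$. Choose an even $F_n\in C_c^2(\R\setminus\{0\})$ with $0\le F_n\le q$ and $F_n=q$ on $O_n$. Then $LF_n\le0$ on $O_n$. Before $S_n$, the drift of $F_n(W)$ is
\[
\frac{LF_n(W_s)}{m(X_s)}+\frac{LF_n(-W_s)}{m(Y_s)}\le0.
\]
Therefore $\EE[q(W_t);t<S_n]\le q(x-y)$, and in the limit $\EE[q(W_t);t<S]\le q(x-y)$. Letting the copies move together after $S$ gives a coupling that proves \eqref{nonexp}.\qed

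\subsection{Proof of Theorem \ref{main2}(iii)}
Let $X$ be the regular diffusion in natural scale whose speed measure is locally finite, periodic, of full support, and carried by a Lebesgue null set $F$. Both boundaries are natural, so $X$ is a Feller process and a continuous local martingale \cite[Chapter 23]{Kal}. The occupation time formulas give
\[
\int_0^\infty\mathbf 1_{F^c}(X_s)\,ds=0,\qquad\int_0^\infty\mathbf 1_F(X_s)\,d\langle X\rangle_s=0.
\]
So $d\langle X\rangle$ is singular. For two independent copies that coalesce on meeting, $|X-Y|$ is a nonnegative local martingale. Thus $\EE|X_t-Y_t|\le|x-y|$. Since $q$ is concave and nondecreasing on $[0,\infty)$, Jensen's inequality gives \eqref{nonexp}.\qed

\section{Structure of Lipschitz Semigroups}\label{S7}

We now prove Theorem \ref{main4}. For $c=|x-y|$, condition \eqref{lip} gives $\om_c^+\le K|x-y|$. By Theorem \ref{main1}, $X$ is an It\^o process. By Proposition \ref{ito}, $\|\mA_{t,x}\|$ is bounded for $t>0$ and $x$ in a bounded set.

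\subsection{The limiting graph}
Every sequence of sets in a separable metric space has a subsequence that converges in the sense of Kuratowski \cite[Section 5.2]{Beer}. Choose $t_n\searrow0$ so that the graphs $\{(x,\mA_{t_n,x}):x\in\R^d\}$ converge in this sense to a closed set $\mM$ of pairs $(x,\ell)$, where $\ell$ is a killed L\'evy generator. Thus all cluster points of the graphs lie in $\mM$, and every point of $\mM$ is a limit along the whole sequence. The fibers $\mM(x)$ are nonempty and locally uniformly bounded.

\begin{lemma}\label{twopoint}
Let $(x,\ell),(y,\ell')\in\mM$ with $x\ne y$. Suppose that $f\in C(E)$ is $1$-Lipschitz, is $C^2$ near $x$ and $y$, and satisfies $f(x)-f(y)=|x-y|$. Then
\[
\ell f(x)-\ell'f(y)\le K|x-y|.
\]
\end{lemma}

\begin{proof}
Take $x_n\to x$ and $y_n\to y$ with $\mA_{t_n,x_n}\to\ell$ and $\mA_{t_n,y_n}\to\ell'$. Choose similarities $\iota_n$, with ratios $s_n$, that map $(x_n,y_n)$ to $(x,y)$ and tend to the identity. Then $f_n=s_n^{-1}f\circ\iota_n$ is $1$-Lipschitz, and $f_n(x_n)-f_n(y_n)=|x_n-y_n|$. By \eqref{lip},
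\[
\mA_{t_n,x_n}f_n(x_n)-\mA_{t_n,y_n}f_n(y_n)\le\frac{e^{Kt_n}-1}{t_n}\,|x_n-y_n|.
\]
Pass to the limit using \eqref{conv}.
\end{proof}

For a $1$-Lipschitz function $g$ with $g(0)=0$, let $g^{[r]}(z)$ be the median of the three numbers $g(z)$, $(r-|z|)^+$ and $-(r-|z|)^+$. This function is $1$-Lipschitz, equals $g$ on $B_{r/2}$, and vanishes outside $B_r$.

\begin{lemma}\label{nokill}
Every element of $\mM$ has killing rate $k=0$.
\end{lemma}

\begin{proof}
Let $(x,\ell),(y,\ell')\in\mM$ with $x\ne y$ have killing rates $k,k'$. Let $g(z)=z\cdot(x-y)/|x-y|$ and fix $r>2(|x|+|y|)$. For $R>r$ and $j\ge1$, apply Lemma \ref{twopoint} to
\[
f(z)=g^{[r]}(z)+j\wedge(|z|-R)^+.
\]
As $R\to\infty$ we obtain $j(k-k')\le C$, with $C$ independent of $j$. Hence $k\le k'$, and it follows that the killing rate is a constant $k$ on $\mM$.

Suppose $k>0$. Let $\chi\in C_c^\infty(\R^d)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $\overline{B_R}$. Then $\ell\chi(x)\le-k$ for $(x,\ell)\in\mM$ with $|x|\le R$. By compactness, for large $n$ and all $|x|\le R$,
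\[
\PP^x(X_{t_n}\in B_R)\le P_{t_n}\chi(x)\le1-kt_n/2.
\]
Iterating and letting $n\to\infty$ gives $\PP^0(\sigma_R>1)\le e^{-k/2}$ for every $R$. This is impossible, since c\`adl\`ag paths are bounded on $[0,1]$.
\end{proof}

\subsection{The exceptional set}
For a unit vector $e$, let $\mF_e$ be the set of compactly supported $1$-Lipschitz functions $f$ that are $C^2$ near $0$ and satisfy $f(re)=r$ for small $|r|$.

\begin{lemma}\label{sep}
Let $d\ge2$ and let $L\ne L'$ be L\'evy generators. There are $e$ and $f\in\mF_e$ with $Lf(0)>L'f(0)$.
\end{lemma}

\begin{proof}
Suppose not. Since $-\mF_e=\mF_{-e}$, we then have $Lf(0)=L'f(0)$ for all $e$ and $f\in\mF_e$. Let $g$ be either $z\mapsto e\cdot z$ or $z\mapsto|z+e|-1$. Then $g^{[r]}\in\mF_e$. Also $g^{[r]}+\varphi\in\mF_e$ for every $1$-Lipschitz $\varphi$ with compact support outside $\overline{B_r}$. Since $r$ is arbitrary, the two L\'evy measures agree.

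The first choice of $g$ now gives $b=b'$. The second gives $\tr(a-a')=e\cdot(a-a')e$ for every unit vector $e$. Summing over an orthonormal basis, $(d-1)\tr(a-a')=0$. Hence $a=a'$, a contradiction.
\end{proof}

\begin{lemma}
The set $\Sigma$ of points $x$ at which $\mM(x)$ has more than one element is covered by countably many Lipschitz hypersurfaces.
\end{lemma}

\begin{proof}
Fix $L\ne L'$, and take $e,f$ from Lemma \ref{sep}. We claim that there are open neighborhoods $V\ni L$ and $V'\ni L'$, and $\ep>0$, such that no two points $x,y$ satisfy
\[
\mM(x)\cap V\ne\emptyset,\quad\mM(y)\cap V'\ne\emptyset,\quad0<|x-y|<\ep,\quad\Big|\frac{x-y}{|x-y|}-e\Big|<\ep.
\]
Otherwise there are $(x_j,L_j),(y_j,L_j')\in\mM$ with $L_j\to L$, $L_j'\to L'$ and $0\ne x_j-y_j\to0$, whose directions tend to $e$. Choose rotations $O_j$ that tend to the identity and send the direction of $x_j-y_j$ to $e$. For large $j$, Lemma \ref{twopoint} applies to $f(O_j(\cdot-y_j))$. By translation invariance and \eqref{conv}, the limit is $Lf(0)\le L'f(0)$, which is false. This proves the claim.

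Let $\Sigma_{V,V'}$ be the set of $x$ such that $\mM(x)$ meets both $V$ and $V'$. Differences of its points that are shorter than $\ep$ avoid a double cone around $\pm e$. So its intersection with any ball of diameter less than $\ep$ lies in a Lipschitz graph over $e^\perp$. By separability, countably many of the sets $V\times V'$ cover all pairs of distinct L\'evy generators. The corresponding sets $\Sigma_{V,V'}$ cover $\Sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{main4}}
For $x\notin\Sigma$ write $\mM(x)=\{L_x\}$. The map $x\mapsto L_x$ is continuous, because $\mM$ is closed and locally bounded. It remains to pass from the sequence $t_n$ to the full limit.

Fix $x\notin\Sigma$ and $R>0$. For $g\in C_b^2(\R^d)$ put $D_ng=(P_{t_n}g-g)/t_n$. These functions are uniformly bounded on $B_R(x)$. If $x_n\to x$, then $\mA_{t_n,x_n}\to L_x$. By Lemma \ref{nokill} no mass escapes to infinity, so $D_ng(x_n)\to L_xg(x)$. Consequently
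\begin{equation}\label{cont}
\lim_{r\searrow0}\ \limsup_{n\to\infty}\ \sup_{B_r(x)}|D_ng-L_xg(x)|=0.
\end{equation}
Given $t>0$, let $j_n=\lceil t/t_n\rceil$. Let $\nu_n$ be the first index $j$ with $X_{jt_n}\notin B_R(x)$, and set $S_n=(j_n\wedge\nu_n)t_n$. The Markov property gives
\[
\EE^xg(X_{S_n})-g(x)=t_n\,\EE^x\sum_{j<j_n\wedge\nu_n}D_ng(X_{jt_n}).
\]
Let $r<R$. On the event $\{\sup_{s\le t}|X_s-x|<r\}$, the sum has $j_n$ terms, all evaluated in $B_r(x)$. The probability of this event tends to $1$ as $t\searrow0$. By \eqref{cont},
\begin{equation}\label{stopped}
\limsup_{n\to\infty}\big|\EE^xg(X_{S_n})-g(x)-tL_xg(x)\big|=o(t).
\end{equation}

Apply \eqref{stopped} first to a function $0\le g\le1$ that vanishes on $B_{R/2}(x)$ and equals $1$ outside $B_R(x)$. With $\mu_x$ the L\'evy measure of $L_x$, we get
\[
\limsup_{n\to\infty}\PP^x(\nu_n\le j_n)\le t\,\mu_x(|h|\ge R/2)+o(t).
\]
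Then apply it to $g=f$. By right continuity, $X_{j_nt_n}\to X_t$, and so
\[
|P_tf(x)-f(x)-tL_xf(x)|\le2t\|f\|_\infty\,\mu_x(|h|\ge R/2)+o(t).
\]
Divide by $t$, let $t\searrow0$, and finally let $R\to\infty$.\qed

\appendix
\section{A Maximum Principle}

The following lemma integrates an infinitesimal bound. Estimates of this kind for transport derivatives appear in \cite{Vey,LT}. We prove the form used above.

\begin{lemma}\label{mp}
Let $\mA,\mB\in\mG(\R^d)$ and $M\ge0$.

(i) Let $g\in C(\R^{2d})$ satisfy $g\le\beta$, with equality outside a compact set. If $\om_g^*\le M$ on $\{g<\beta\}$, then $\mC_g(\delta_xP_t,\delta_yQ_t)\le g(x,y)+Mt$ for all $t,x,y$.

(ii) Let $g\in C_c(\R^d)$ satisfy $g\le0$. If $\liminf_{t\searrow0}(P_tg-g)/t\le M$ on $\{g<0\}$, then $P_tg\le g+Mt$ for all $t$.
\end{lemma}

\begin{proof}
Extend the semigroups to $E$ by making $\infty$ absorbing.

(i) The function $g$ extends continuously to $E^2$. By Kantorovich duality on $E^2$ and density, it suffices to show that $P_t\varphi\oplus Q_t\psi\le g+Mt$ whenever $\varphi\in D_1(\mA)$, $\psi\in D_1(\mB)$ and $\varphi\oplus\psi\le g$. Suppose this fails. Then for some $\ep,t_0>0$ the function
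\[
P_t\varphi(x)+Q_t\psi(y)-g(x,y)-(M+\ep)t
\]
has a positive maximum on $[0,t_0]\times E^2$, at a point $(t,x,y)$ with $t>0$. The left derivative in time gives
\[
\mA P_t\varphi(x)+\mB Q_t\psi(y)\ge M+\ep.
\]
If $g(x,y)<\beta$, this contradicts $\om_g^*(x,y)\le M$. If $g(x,y)=\beta$, then $x$ maximizes $P_t\varphi$ and $y$ maximizes $Q_t\psi$. Both terms on the left are then nonpositive, which is again a contradiction.

(ii) By density, it suffices to show that $P_t\varphi\le g+Mt$ for $\varphi\in D_1(\mA)$ with $\varphi\le g$. If this fails, the same argument gives $t>0$ and a maximum point $x\in E$ of $P_t\varphi-g$ with $\mA P_t\varphi(x)>M$. At such a point,
\[
\mA P_t\varphi(x)\le\liminf_{s\searrow0}\frac{P_sg(x)-g(x)}s.
\]
The right side is at most $M$ if $g(x)<0$, and at most $0$ if $g(x)=0$.
\end{proof}

\end{document}
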